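\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ipm}{\mathtt{IPM}}
\newcommand{\lip}{\mathtt{Lip}}
\newcommand{\spn}{\mathtt{span}}
\DeclareMathOperator{\sgn}{sgn}

\title{Hoeffding's Inequality for Markov Chains under\\ a Sharp Local Concentrability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the generalized concentrability condition of Chen, Gupta, Sun and Shroff can be weakened without losing Hoeffding's inequality. Their theorem concerns bounded functions. It requires the distances $\delta_k(x)$ from the $k$-step laws to equilibrium, measured in an integral probability metric (IPM), to have a sum that is bounded over the whole state space. We show that it suffices to bound $\sum_k\Psi(\delta_k(x))$ for a convex $\Psi$ with $\int_0^1 t/\Psi(t)\,dt<\infty$, such as $t^p$ with $p<2$. The bound is needed only on a set toward which the chain has a multiplicative drift. The functions may be unbounded and time-dependent, and the chain need not be irreducible. Conversely, (i) the integral test cannot be weakened, (ii) square summability of $\delta_k(x)$ is necessary, and (iii) the drift is necessary for every set that the IPM detects. We apply the inequality to weighted averages of SGD iterates.
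\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we ask how fast, and from which starting points, a Markov chain must converge for its additive functionals to have Gaussian tails. The benchmark is the inequality of \citet{hoeffding}: independent variables $Y_i\in[a_i,b_i]$ satisfy
\[
\PP\bigg(\bigg|\sum_{i=1}^n(Y_i-\E Y_i)\bigg|\ge t\bigg)\le2\exp\bigg(-\frac{2t^2}{\sum_{i=1}^n(b_i-a_i)^2}\bigg).
\]
For a chain with kernel $P$ and invariant law $\pi$, such bounds are known under Doeblin's condition \citep{glynn}, a spectral gap \citep{fan,kachaiev}, geometric ergodicity \citep{dg}, and Wasserstein contraction \citep{dgw,zanetti}. Extending work of \citet{sandric}, \citet{chen} proposed to measure convergence only through a class $\F$ containing the functions of interest. Their main theorem gives Hoeffding's inequality for bounded multiples of members of $\F$ under the \emph{generalized concentrability condition}
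\begin{equation}
\label{eq:old}
\Gamma_\F:=\sup_{x\in\X}\sum_{k=1}^\infty\delta_k(x)<\infty,\qquad \delta_k(x):=\ipm_\F(P^k(x,\cdot),\pi).
\end{equation}

This hypothesis has three costs. Summability excludes the rate $1/k$ and all slower rates. The supremum excludes even a stable linear recursion $X_{k+1}=X_k/2+\xi_{k+1}$ with Gaussian noise, in the total variation, bounded Lipschitz and Wasserstein metrics alike. Boundedness excludes the coordinate function of that recursion. \citet{chen} point out that their proof needs the supremum, and they leave open both the relation to drift conditions and the extension to unbounded functions.

This leads to our question: \emph{how much of \eqref{eq:old} does Hoeffding's inequality need?} Theorem~\ref{thm:main} relaxes the three restrictions simultaneously, and Theorems~\ref{thm:sharp} and~\ref{thm:char} give converses for the conditions that replace them. Table~\ref{tab:lit} places the result among earlier ones.

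Section~\ref{sec:ipm} collects what we use about IPMs. Section~\ref{sec:main} states the results, whose proofs are in the Appendix. Section~\ref{sec:compare} compares them with the literature, and Section~\ref{sec:app} treats stochastic gradient descent (SGD).

\begin{table}[t]
\centering\small
\begin{tabular}{|p{0.43\textwidth}|p{0.22\textwidth}|p{0.26\textwidth}|}
\hline
\textbf{Hypothesis on the chain}&\textbf{Functions}&\textbf{Reference}\\\hline
Spectral gap&bounded&\citet{fan}\\\hline
Irreducible and geometrically ergodic&bounded differences&\citet{dg}\\\hline
Contracting, uniformly sub-Gaussian kernel&Lipschitz&\citet{dgw}\\\hline
Stationary, projective series in sup norm&one bounded function&\citet{puw}\\\hline
$\sup_{x\in\X}\sum_k\delta_k(x)<\infty$&bounded&\citet{chen}\\\hline
$\sup_{x\in C}\sum_k\Psi(\delta_k(x))<\infty$, drift to $C$&possibly unbounded&Theorem~\ref{thm:main}\\\hline
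\end{tabular}
\caption{Sub-Gaussian inequalities for Markov chains}
\label{tab:lit}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item \textit{The Exact Summability Threshold.} For convex $\Psi$, a uniform bound on $\sum_k\Psi(\delta_k(x))$ guarantees Hoeffding's inequality for all chains and all bounded generators if and only if $\int_0^1t/\Psi(t)\,dt<\infty$. The borderline condition with $\Psi(t)=t^2$ is necessary for every chain. It is sufficient up to a factor $\log n$ in the variance proxy, and this factor is optimal.

\item \textit{Localization and Unbounded Functions.} Convergence is required only from one set $C$. Outside $C$ we use a drift condition, which also controls unbounded functions. No minorization, coupling or contraction is assumed.

\item \textit{A Necessary and Sufficient Condition.} When the generator detects $C$, Hoeffding's inequality from $C$ is equivalent to the drift condition together with a second-moment bound. For an irreducible aperiodic chain and a small set, the drift condition alone is equivalent.

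\item \textit{A Stronger Conclusion.} We bound the maximum of the partial sums, with a variance proxy proportional to $\sum_iM_i^2$ when $f_i\in M_i\cdot\F$. In \citet{chen}, each $M_i$ is replaced by $\max_{j\ge i}M_j$, which can cost a factor of order $n$.
\end{enumerate}

\subsection{Notations}

The state space $\X$ is Polish, with metric $\mathsf d$, and all sets and functions are Borel. The chain $\{X_k\}_{k\ge0}$ has kernel $P$, invariant probability $\pi$ and natural filtration $\{\mathcal F_k\}$. Subscripts in $\PP_\mu$ and $\E_x$ give the initial law or state. We write $\bar f=f-\pi(f)$, $\spn(f)=\sup f-\inf f$, $\lip(f)$ for the Lipschitz constant, and $\E[Y;B]=\E[Y\one_B]$. The Euclidean norm is $\|\cdot\|$.

\section{Overview of IPM}
\label{sec:ipm}

\subsection{Generators and Envelopes}

A \textbf{generator} is a nonempty class $\F$ of $\pi$-integrable functions. Its IPM \citep{muller} is
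\[
\ipm_\F(\mu,\nu)=\sup_{g\in\F}|\mu(g)-\nu(g)|,
\]
taken to be infinite if an integral is undefined. Adding $-g$ to the generator changes nothing, so we assume $\F=-\F$. We fix an \textbf{envelope}, that is, a function $U:\X\to[1,\infty)$ with $|\bar g|\le U$ for all $g\in\F$.

A \textbf{test sequence} of length $n$ is a list $f_i=M_ig_i$, $1\le i\le n$, with $M_i\ge0$ and $g_i\in\F$. We put
\[
S_k=\sum_{i=1}^k\bar f_i(X_i),\qquad W_k=\sum_{i=1}^kM_i^2 .
\]
In tail bounds it is understood that $W_n>0$.

\subsection{Classical Metrics and Detectable Sets}

To prove that drift toward a set is necessary, we need the generator to register that the chain is outside the set. The next definition is used only for this converse.

\begin{definition}
\label{def:detect}
A nonempty set $C$ is \textbf{detectable} if $U$ is bounded on $C$ and there are $g\in\F$ and $\kappa>0$ with $\bar g\ge\kappa U$ on $\X\setminus C$.
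\end{definition}

Table~\ref{tab:ipm} shows that the usual IPMs detect the usual sets. Each row is checked by substituting the listed $g$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Metric&Generator&$U$&Detectable $C$&$g$\\\hline
Total variation&$\spn(f)\le1$&$1$&$\pi(C)>0$&$1-\one_C$\\\hline
Bounded Lipschitz&$\spn(f),\lip(f)\le1$&$1$&$\{R\le r\}$, $r>0$&$\min\{R,r,1\}$\\\hline
Wasserstein-1&$\lip(f)\le1$&$1+\pi(R)+R$&$\{R\le r\}$, $r>\pi(R)$&$R$\\\hline
Weighted variation&$|f|\le G$&$1+\pi(G)+G$&$\{G\le r\}$, $r>\pi(G)$&$G$\\\hline
\end{tabular}
\caption{Envelopes and detectable sets. Here $R=\mathsf d(\cdot,z)$ with $z$ in the support of $\pi$, and $\pi(R)$, $\pi(G)$ are assumed finite where they appear.}
\label{tab:ipm}
\end{table}

\section{Main Results}
\label{sec:main}

Throughout, $C\subseteq\X$ is a fixed nonempty set. We state the inequality in Section~\ref{sec:ineq}, express its recurrence hypothesis as a drift condition in Section~\ref{sec:drift}, and give the converses in Section~\ref{sec:opt}.

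\subsection{Hoeffding's Inequality under Local Concentrability}
\label{sec:ineq}

The visits to $C$ cut time into excursions, each ending with a visit. For $j\ge0$ let
\[
\tau_j=\inf\{k\ge j:X_k\in C\},\qquad I_j=\{i\ge1:\tau_i=\tau_j\},\qquad Q_j=\sum_{i\in I_j}U(X_i)^2 .
\]
For $j\ge1$, $I_j$ is the excursion containing $j$. The initial stretch is $I_0=\{1,\dots,\tau_0\}$, so $Q_0=0$ when $X_0\in C$.

\begin{assumption}
\label{asp:exc}
There is $T\in(0,\infty)$ such that $\E_xe^{Q_j/T}\le2$ for all $x\in C$ and $j\ge1$.
\end{assumption}

When $C=\X$ and $U\equiv1$, this holds automatically with $T=3/2$. In general it implies $\E_xQ_j\le T$ for $x\in C$, and therefore
\[
u:=\sup_{x\in C,\ j\ge1}\big(\E_xU(X_j)^2\big)^{1/2}\in[1,\sqrt T].
\]

\begin{definition}
A \textbf{gauge} is a convex function $\Psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\Psi(t)\le t^2$ for $t\ge1$. For $n\le\infty$, set
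\[
\Gamma_{\Psi,n}=\sup_{x\in C}\sum_{k=1}^n\Psi(\delta_k(x)),\qquad J_\Psi=\int_0^u\frac{t}{\Psi(t)}\,dt .
\]
The \textbf{local concentrability condition} is that $\Gamma_{\Psi,\infty}$ and $J_\Psi$ are both finite for some gauge. We write $\Gamma_{p,n}$ when $\Psi(t)=t^p$.
\end{definition}

The requirement for $t\ge1$ is only a normalization: a convex function given near zero can be continued linearly and multiplied by a small constant. Condition \eqref{eq:old} is the case $C=\X$, $\Psi(t)=t$.

\begin{theorem}[Hoeffding's inequality]
\label{thm:main}
Let Assumption~\ref{asp:exc} hold, let $\Psi$ be a gauge with $J_\Psi<\infty$, and let
\[
v\ge c_0J_\Psi(\Gamma_{\Psi,n}+T),\qquad c_0=25600 .
\]
For every test sequence of length $n$, every initial law $\mu$ and every $t>0$,
\begin{equation}
\label{eq:main}
\PP_\mu\Big(\max_{k\le n}|S_k|\ge t\Big)\le8\,\E_\mu\big[e^{Q_0/v}\big]\exp\bigg(-\frac{t^2}{v\sum_{i=1}^nM_i^2}\bigg).
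\end{equation}
The expectation equals $1$ if $\mu(C)=1$. Under local concentrability, $v$ can be chosen independently of $n$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Power gauges]
\label{cor:power}
Under Assumption~\ref{asp:exc}, inequality \eqref{eq:main} holds with either of
\[
v=\frac{c_0u^{2-p}}{2-p}(\Gamma_{p,n}+T)\quad(1\le p<2),\qquad
v=c_0\big(1+\log(u\sqrt n)\big)(\Gamma_{2,n}+1+T).
\]
\end{corollary}
\begin{proof}
Use $\Psi(t)=t^p$, and then $\Psi(t)=\max\{t^2,t/\sqrt n\}$. The latter has $J_\Psi=1+\log(u\sqrt n)$ and $\Psi(t)\le t^2+1/n$.
\end{proof}

\begin{remark}
A rate $\sup_{x\in C}\delta_k(x)=O(k^{-a})$ now suffices for every $a>1/2$, whereas summability asks for $a>1$. A gauge behaving like $t^2\log^a(1/t)$ near zero is admissible exactly when $a>1$.
\end{remark}

\subsection{Relation to the Drift Condition}
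\label{sec:drift}

Assumption~\ref{asp:exc} can be verified in one step of the chain. We say that the \textbf{drift condition} holds if there are $\alpha>0$, $b<\infty$ and $V:\X\to[1,\infty]$ such that
\begin{equation}
\label{eq:drift}
P\big(e^{\alpha U^2}V\big)\le V\ \text{ on }\X\setminus C,\qquad P\big(e^{\alpha U^2}V\big)\le b\ \text{ on }C .
\end{equation}
For $U\equiv1$ this is the usual geometric drift. For unbounded $U$ it is a multiplicative drift of the Donsker--Varadhan type studied by \citet{km}. The set $C$ is not required to be small.

\begin{prop}
\label{prop:drift}
Assumption~\ref{asp:exc} is equivalent to the drift condition. Under \eqref{eq:drift} one can take $T=(2/\alpha)\log_2(2b/\alpha)$, and then $\E_\mu e^{Q_0/v}\le\mu(V)$ for all $v\ge T$.
\end{prop}
\begin{proof}
The argument is in Appendix~\ref{app:drift}.
\end{proof}

\subsection{Optimality of the Conditions}
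\label{sec:opt}

No gauge excluded by Theorem~\ref{thm:main} can work, even for one bounded function, $C=\X$ and a stationary start.

\begin{theorem}[Sharpness of the integral test]
\label{thm:sharp}
There is a kernel $P$ with a unique invariant law $\pi$ for which the following hold. In both statements $|f|\le1/2$, $\pi(f)=0$ and $S_n=\sum_{i=1}^nf(X_i)$.
\begin{enumerate}
\item For each gauge with $\int_0^1t/\Psi(t)\,dt=\infty$, there is $f$ such that
\[
\sup_{x\in\X}\sum_{k\ge1}\Psi(|P^kf(x)|)<\infty\qquad\text{and}\qquad \E_\pi S_n^2/n\to\infty .
\]
\item For each $n=4^m$ with integer $m\ge4$, there is $f$ such that
\[
\sup_{x\in\X}\sum_{k\ge1}|P^kf(x)|^2\le1\qquad\text{and}\qquad \E_\pi S_n^2\ge nm/192 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The construction is in Appendix~\ref{app:sharp}.
\end{proof}

For $\F=\{f,-f\}$ and $C=\X$, inequality \eqref{eq:main} forces $\E_\pi S_n^2\le8vn$. Thus no fixed $v$ is possible in the first case, and the logarithm in Corollary~\ref{cor:power} has the right order.

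The next converse applies to each individual chain. We say that \textbf{Hoeffding's inequality holds from $C$} if there are finite $c\ge1$ and $v>0$ such that
\begin{equation}
\label{eq:H}
\PP_x(|S_n|\ge t)\le c\exp\big(-t^2/(vW_n)\big)
\end{equation}
for all $x\in C$, $t>0$ and test sequences of any length $n$. Let $\sigma_n^2\in[0,\infty]$ be the least constant with $\E_xS_n^2\le\sigma_n^2W_n$ for all $x\in C$ and all test sequences of length $n$.

\begin{theorem}[Characterization]
\label{thm:char}
\hfill
\begin{enumerate}
\item If \eqref{eq:H} holds, then $\sup_{x\in C}\sum_{k\ge1}\delta_k(x)^2\le\sup_n\sigma_n^2\le cv$.
\item If $C$ is detectable, then Hoeffding's inequality holds from $C$ if and only if $\sup_n\sigma_n<\infty$ and the drift condition holds.
\end{enumerate}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:char}.
\end{proof}

\section{Comparison to Existing Results}
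\label{sec:compare}

We begin with hypotheses that are uniform in the starting point. We then turn to results based on drift, first for irreducible chains and then for non-irreducible ones.

\subsection{Uniformly Converging Chains}

\subsubsection{MC converging in a General IPM}

Write $s_i=\spn(f_i)$ and $M_i^{\max}=\max_{i\le j\le n}M_j$, with $M_{n+1}^{\max}=0$.

\begin{prop}[\citealp{chen}]
\label{prop:chen}
Assume \eqref{eq:old}, and let $f_i\in M_i\cdot\F$ be bounded for $0\le i\le n$. With $A_i=s_i+2\Gamma_\F M^{\max}_{i+1}$, every $\mu$ and $t>0$ satisfy\footnote{We use the $A_i$ of their proof. Their displayed statement omits the factor $2$, which does not affect the comparison.}
\[
\PP_\mu\big(|\bar f_0(X_0)+S_n|>t+A_0\big)\le2\exp\Big(-2t^2\Big/\sum_{i=0}^nA_i^2\Big).
\]
\end{prop}

In the same setting Theorem~\ref{thm:main} gives the following, with $s=(s_1,\dots,s_n)$ and $M=(M_1,\dots,M_n)$. No envelope for $\F$ is needed here.

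\begin{corollary}
\label{cor:global}
Let $1\le p<2$ and $\Gamma=\sup_{x\in\X}\sum_{k\le n}\delta_k(x)^p<\infty$. For every test sequence with $0<\|s\|<\infty$, every $\mu$ and every $t>0$,
\[
\PP_\mu\Big(\max_{k\le n}|S_k|\ge t\Big)\le8\exp\bigg(-\frac{(2-p)\,t^2}{3c_0\big(\|s\|^2+\Gamma\|M\|^p\|s\|^{2-p}\big)}\bigg).
\]
\end{corollary}
\begin{proof}
Put $\theta=\|s\|/\|M\|$ and $M_i'=\max\{\theta M_i,s_i\}$, so that $\sum_i(M_i')^2\le2\|s\|^2$. The generator $\{\pm f_i/M_i':M_i'>0\}$ has envelope $1$, and its IPM is at most $\ipm_\F/\theta$. Apply Corollary~\ref{cor:power} to it with $C=\X$, $u=1$ and $T=3/2$.
\end{proof}

\begin{remark}
For $p=1$ we have $\|s\|^2+\Gamma\|M\|\|s\|\le\frac32\sum_iA_i^2$ and $|\bar f_0|\le A_0$. Hence Corollary~\ref{cor:global} contains Proposition~\ref{prop:chen} up to absolute constants. It is linear rather than quadratic in $\Gamma$, and it has no running maxima. Linear dependence is already available from \citet[Chapter~2]{rio}, but inserting \eqref{eq:old} there gives a proxy of order $\sum_is_i(s_i+\Gamma M^{\max}_{i+1})$, which retains the maxima. Our $c_0$ is large and not optimized, so the earlier bounds can be numerically smaller where they apply.
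\end{remark}

\subsubsection{Stationary Chains under a Projective Condition}

The closest earlier result that allows non-summable rates is the following.

\begin{prop}[\citealp{puw}]
Let $f$ be bounded and $S_k=\sum_{i=1}^k\bar f(X_i)$. There is an absolute constant $c$ such that $\PP_\pi(\max_{k\le n}|S_k|\ge t)\le c\exp(-t^2/(cnB_n^2))$, where
\[
B_n=\|\bar f\|_\infty+\sum_{j=1}^nj^{-3/2}\big\|\E_\pi[S_j\mid X_0]\big\|_\infty .
\]
\end{prop}

\begin{remark}
This covers the case $p<2$ of Corollary~\ref{cor:power} for a single bounded function, a stationary start and $C=\X$. The exponent $1/2$ is therefore not new, and it goes back to \citet{mcleish} and \citet{mw}. Even in that special case, however, Theorem~\ref{thm:main} reaches further. Consider the chain that repeatedly draws a geometric length $j$ and a fair sign, and outputs $f=\pm\Psi^{-1}(1/j)$ for $j$ steps. Its state records the length, the sign and the time left. Then $\Gamma_{\Psi,\infty}\le1$, while $\|\E_\pi[S_j\mid X_0]\|_\infty\ge(j-1)\Psi^{-1}(1/j)$. If $\Psi$ behaves like $t^2\log^a(1/t)$ with $1<a\le2$, then $B_n\to\infty$ although our $v$ is bounded. If $\Psi(t)=t^2$, then $B_n^2$ has order $\log^2n$ and our $v$ has order $\log n$.
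\end{remark}

\subsection{Ergodic Chains}

\citet{dg} proved that an irreducible aperiodic chain has Gaussian concentration for all separately bounded functionals exactly when it is geometrically ergodic. Their Remark~3 shows that this fails for unbounded functions, even ones that are sub-Gaussian under $\pi$. For unbounded functions, \citet{wintenberger} obtained inequalities with a random normalization. For additive functionals, our results identify the missing hypothesis.

\begin{corollary}
Let $P$ be irreducible and aperiodic, and let $C$ be a detectable small set. Then Hoeffding's inequality holds from $C$ if and only if the drift condition holds.
\end{corollary}
\begin{proof}
Necessity is part of Theorem~\ref{thm:char}. Assume \eqref{eq:drift}, which remains true if we reset $V=1$ on $C$. Then $\tilde V=e^{\alpha U^2}V$ is bounded on $C$ and $P\tilde V\le e^{-\alpha}\tilde V+b\one_C$. For such a function, \citet[Theorem~15.0.1]{mt} give $K<\infty$ with
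\[
\sum_k\sup_{|h|\le\tilde V}|P^kh(x)-\pi(h)|\le K\tilde V(x)\quad\text{whenever }\tilde V(x)<\infty .
\]
Since $\alpha U\le\tilde V$, we get $\Gamma_{1,\infty}<\infty$. Proposition~\ref{prop:drift} and Theorem~\ref{thm:main} finish the proof.
\end{proof}

\subsection{Non-Irreducible Chains}

\citet{dgw} allow unbounded Lipschitz functions when the kernel contracts the Wasserstein distance and the laws $P(x,\cdot)$ satisfy a transport inequality uniformly in $x$. We assume neither property.

\citet{dmns} work under $PV\le\lambda V+b$ with $\lambda<1$ and a local contraction for a cost $\mathsf c\le1$. Let $\F$ consist of the functions with $\spn(f)\le1$ and $|f(x)-f(y)|\le\mathsf c(x,y)^{1/2}$. Their Theorem~11 bounds $\PP_\pi(|S_n|\ge n\epsilon)$, for fixed $f\in\F$ and $\epsilon$, by a quantity decaying at best like $\exp(-cn^{1/3})$. Their Corollary~1 gives $\delta_k(x)\le K\varrho^kV(x)^{1/2}$ with $\varrho<1$. Moreover, \eqref{eq:drift} holds with $U\equiv1$, $e^{-\alpha}=(1+\lambda)/2$ and $C=\{V\le2b/(1-\lambda)\}$. Theorem~\ref{thm:main} thus gives the bound $8\pi(V)\exp(-n\epsilon^2/v)$ under their hypotheses. Their bound has the advantage of involving the exact variance.

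\section{Application}
\label{sec:app}

\subsection{Weighted Polyak--Ruppert Averaging for SGD}

\citet{chen} analyze averaged SGD on a compact parameter set with bounded gradients. We remove both restrictions and allow arbitrary weights. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and consider, on $\mathbb R^d$,
\[
\theta_{k+1}=\theta_k-\beta\nabla\ell(\xi_{k+1},\theta_k).
\]

\begin{assumption}
\label{asp:sgd}
Each $\ell(\xi,\cdot)$ is $\eta$-strongly convex with $L$-Lipschitz gradient, and $0<\beta<1/L$. At one point $z$, $\E\exp(\|\nabla\ell(\xi_1,z)\|^2/\varsigma^2)\le2$ for some $\varsigma>0$.
\end{assumption}

Ridge regression with bounded features and Gaussian responses is an example. Its gradient noise generally grows with $\|\theta\|$, so it is not uniformly sub-Gaussian, as required in the SGD example of \citet{dmns}.

\begin{theorem}
Under Assumption~\ref{asp:sgd}, the chain has a unique invariant law $\pi$ with finite mean. There is $v<\infty$ such that, for all $n$, all weights $w_i\ge0$ with sum $1$, all $1$-Lipschitz $h$, all $\theta_0$ and all $\epsilon>0$,
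\[
\PP_{\theta_0}\bigg(\bigg|\sum_{i=1}^nw_ih(\theta_i)-\pi(h)\bigg|\ge\epsilon\bigg)\le8\exp\bigg(\frac{\eta\|\theta_0-z\|^2}{\beta\varsigma^2}-\frac{\epsilon^2}{v\sum_iw_i^2}\bigg).
\]
\end{theorem}
\begin{proof}
Each update map is Lipschitz with constant $\lambda=1-\beta\eta\in(0,1)$. Hence $P$ contracts the Wasserstein-1 distance on laws with finite mean, which gives $\pi$. Let $\F$ be the $1$-Lipschitz functions, $R(\theta)=\|\theta-z\|$, $r_0=1+\pi(R)$ and $U=r_0+R$. Then $\delta_k\le\lambda^kU$.

With $\zeta=\|\nabla\ell(\xi_1,z)\|$ we have $R(\theta_1)\le\lambda R(\theta_0)+\beta\zeta$. By convexity, $R(\theta_1)^2\le\lambda R(\theta_0)^2+\beta^2\zeta^2/(1-\lambda)$. Thus $Pe^{aR^2}\le2e^{\lambda aR^2}$ for $a=\eta/(\beta\varsigma^2)$. Put $\alpha=(1-\lambda)a/4$ and $V=e^{(a-2\alpha)R^2}$. Since $U^2\le2r_0^2+2R^2$,
\[
P\big(e^{\alpha U^2}V\big)\le e^{2\alpha r_0^2}Pe^{aR^2}\le2e^{2\alpha(r_0^2-R^2)}V .
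\]
So \eqref{eq:drift} holds for a large ball $C$, on which $\Gamma_{1,\infty}<\infty$. Apply Proposition~\ref{prop:drift} and Theorem~\ref{thm:main} with $f_i=w_ih$, and use $V\le e^{aR^2}$.
\end{proof}

\section{Conclusion}

Hoeffding's inequality requires square-summable convergence in the IPM, and slightly more than this suffices. The exact margin is given by an integral test. Convergence is needed from one set only, provided the chain has a multiplicative drift toward it, and for detectable sets this drift is unavoidable. Some questions remain.
\begin{itemize}
\item What is the best absolute constant in Theorem~\ref{thm:main}?
\item Under local concentrability, is there a Bernstein inequality with the true variance?
\item Which non-additive functionals concentrate under the same hypotheses?
\end{itemize}

\appendix
\section{Proofs of Section~\ref{sec:main}}

Theorem~\ref{thm:main} rests on three lemmas. The first two bound the second moment of $S_n$, and the third turns that bound into a Gaussian tail. The first refines the estimate of \citet{burkholder} for the quadratic variation of a stopped martingale, by including the running mean $\E|N_i|$ in the truncation level.

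\begin{lemma}
\label{lem:qv}
Let $\Psi$ be a gauge and $\{N_i\}_{i=0}^n$ a martingale with $\E N_n^2\le u^2$. Put $d_i=N_i-N_{i-1}$ and $r_i=\max\{|N_{i-1}|,|N_i|,\E|N_i|\}$. With the convention $0/0=0$,
\[
\E\sum_{i=1}^n\frac{d_i^2}{\Psi(r_i)}\le4\int_0^u\frac t{\Psi(t)}\,dt .
\]
\end{lemma}
\begin{proof}
Note that $d_i=0$ when $r_i=0$. Define a measure on $(0,\infty)$ by $\nu(B)=\E\sum_id_i^2\one\{r_i\in B\}$. Its total mass is at most $u^2$.

Fix $t>0$. Let $h(y)=y^2$ for $|y|\le t$ and $h(y)=2t|y|-t^2$ otherwise. This function is convex, has a bounded continuous derivative, and satisfies $0\le h(y)\le2t|y|$. Moreover,
\[
h(N_i)-h(N_{i-1})-h'(N_{i-1})d_i\ge d_i^2\,\one\{|N_{i-1}|\le t,\ |N_i|\le t\}.
\]
Let $k$ be the largest index with $\E|N_k|\le t$. If there is none, then $\nu((0,t])=0$. Otherwise only indices $i\le k$ contribute to $\nu((0,t])$. Summing over them and taking expectations gives $\nu((0,t])\le\E h(N_k)\le2t^2$. Therefore
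\[
\nu((0,t])\le2\min\{t,u\}^2=\int_0^{\min\{t,u\}}4y\,dy\qquad(t>0).
\]
As $1/\Psi$ is nonincreasing, its superlevel sets are intervals with left endpoint $0$. The layer-cake formula now yields $\int d\nu/\Psi\le\int_0^u4y/\Psi(y)\,dy$.
\end{proof}

The next proof uses the filtration indexed by the next return to $C$, an idea of \citet{dg}.

\begin{lemma}
\label{lem:var}
Under Assumption~\ref{asp:exc}, every gauge with $J_\Psi<\infty$ satisfies $J_\Psi\ge1$ and
\[
\sigma_n^2\le25J_\Psi(\Gamma_{\Psi,n}+T).
\]
\end{lemma}
\begin{proof}
Write $J=J_\Psi$, $\Gamma=\Gamma_{\Psi,n}$ and $H=J(\Gamma+T)$. Convexity gives $y/\Psi(y)\ge t/\Psi(t)$ for $0<y\le t$. Integrating in $y$ shows that $t^2\le J\Psi(t)$ for $t\le u$. The choice $t=1$ gives $J\ge1$. Since $\delta_k\le P^kU\le u$ on $C$, we also get
\begin{equation}
\label{eq:l2}
\sum_{k=1}^n\delta_k(x)^2\le J\Gamma\qquad(x\in C).
\end{equation}

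Fix $x\in C$ and a test sequence, and work under $\PP_x$. All $\tau_i$ are finite almost surely, because $Q_i<\infty$ and $U\ge1$. Sums over $j$ are restricted to $1\le j\le n$. Let $Y_j=\bar g_j(X_j)$, so that $\E Y_j^2\le u^2$. For $0\le i\le n$ let $N_i^j=\E[Y_j\mid\mathcal F_{\tau_i}]$, and define $d_i^j$ and $r_i^j$ from this martingale as in Lemma~\ref{lem:qv}. By the strong Markov property,
\begin{equation}
\label{eq:N}
N_i^j=Y_j\ \text{ if }j\le\tau_i,\qquad N_i^j=P^{j-\tau_i}\bar g_j(X_{\tau_i})\ \text{ if }j>\tau_i .
\end{equation}
Since $X_{\tau_i}\in C$, it follows that $\sum_{j>\tau_i}\Psi(|N_i^j|)\le\Gamma$. For $i\ge1$, Jensen's inequality and $\Psi(|Y_j|)\le U(X_j)^2$ give
\[
\sum_{j>i}\Psi(\E|N_i^j|)\le\E\sum_{j>i}\Psi(|N_i^j|)\le\E Q_i+\Gamma\le T+\Gamma .
\]
Because $\tau_i\ge\max\{i,\tau_{i-1}\}$, these bounds combine into
\begin{equation}
\label{eq:row}
\sum_{j>\tau_i}\Psi(r_i^j)\le3\Gamma+T .
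\end{equation}

As $\tau_0=0$ and $\tau_n\ge n$, we have $S_n-\E S_n=\sum_{i=1}^n\Delta_i$, with orthogonal increments $\Delta_i=\sum_jM_jd_i^j$. Split $\Delta_i=\Delta_i'+\Delta_i''$ according to whether $j\le\tau_i$ or $j>\tau_i$.

By \eqref{eq:N}, $\Delta_i'=\sum_{\tau_{i-1}<j\le\tau_i}M_j(Y_j-N_{i-1}^j)$. The intervals $(\tau_{i-1},\tau_i]$ are disjoint, and each is empty or a single excursion, on which $Q_j$ is constant. Cauchy--Schwarz and \eqref{eq:l2} give
\[
(\Delta_i')^2\le\sum_{\tau_{i-1}<j\le\tau_i}2M_j^2(Q_j+J\Gamma),\qquad\text{so}\qquad\E\sum_i(\Delta_i')^2\le2HW_n .
\]
For the other part, Cauchy--Schwarz with weights $\Psi(r_i^j)$, then \eqref{eq:row} and Lemma~\ref{lem:qv}, give
\[
\E\sum_i(\Delta_i'')^2\le(3\Gamma+T)\sum_jM_j^2\,\E\sum_i\frac{(d_i^j)^2}{\Psi(r_i^j)}\le12HW_n .
\]
Finally $(\E S_n)^2\le HW_n$ by \eqref{eq:l2}. Minkowski's inequality yields
\[
\E S_n^2\le\big(1+(\sqrt2+\sqrt{12})^2\big)HW_n\le25HW_n.\qedhere
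\]
\end{proof}

The last lemma is an argument of John--Nirenberg type. \citet{le} derives Gaussian tails in this way from conditional moment bounds that hold uniformly over the past. Here such bounds are available only at visits to $C$, and the increments are unbounded.

\begin{lemma}
\label{lem:jn}
Under Assumption~\ref{asp:exc}, inequality \eqref{eq:main} holds for every $v\ge1024\max\{\sigma_n^2,T\}$.
\end{lemma}
\begin{proof}
Let $A=v/4$. Extend test sequences by $M_i=0$ for $i>n$, and put
\[
Z_k=S_k-AW_k,\qquad Z^*=\max_{k\ge0}Z_k,\qquad\Lambda=\sup\E_xe^{Z^*},
\]
with the supremum over $x\in C$ and test sequences of length $n$. A test sequence with its first terms deleted and zeros appended is again one. Thus $\sigma_n$ and $\Lambda$ also apply after any visit to $C$. We will use
\begin{equation}
\label{eq:young}
\bar f_i(X_i)-AM_i^2\le M_iU(X_i)-AM_i^2\le U(X_i)^2/v .
\end{equation}
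The first $n$ excursions cover $\{1,\dots,n\}$. So \eqref{eq:young}, Assumption~\ref{asp:exc} and the strong Markov property give $\Lambda\le2^n<\infty$. We show that $\Lambda\le4$.

Fix $x\in C$ and a test sequence. Let $m$ be the first index with $AW_m\ge4$, or $m=n$ if there is none. In both cases $W_{m-1}\le4/A$. Define
\[
\rho=\min\{k\ge1:\ X_k\in C,\text{ and either }S_k\ge1/2\text{ or }k\ge m\}\le\tau_m .
\]

\emph{Step 1: the path up to $\rho$.} Set
\[
D_j=\min\bigg\{\Big(Q_j\sum_{i\in I_j}M_i^2\Big)^{1/2},\ \frac{Q_j}{2A}\bigg\},\qquad D=\max_{1\le j\le m}D_j .
\]
Let $1\le k\le\rho$, and let $l\ge0$ be the last visit to $C$ strictly before $k$. Then $S_l<1/2$, $l<m$ and $I_k=I_{l+1}$. With $w=W_k-W_l$, Cauchy--Schwarz gives $S_k-S_l\le\sqrt{wQ_k}$. Also $\sqrt{wQ_k}-Aw/2\le D_k=D_{l+1}\le D$. Hence
\begin{equation}
\label{eq:path}
Z_k\le\tfrac12+D-\tfrac12AW_k\qquad(0\le k\le\rho).
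\end{equation}

\emph{Step 2: the size of $D$.} An excursion meeting $\{1,\dots,m\}$ either lies in $\{1,\dots,m-1\}$ or equals $I_m$. For the former use $(e^y-1)^2\le y^2e^{2y}$, and for the latter use $(e^y-1)^2\le e^{2y}-1$. This gives
\[
(e^D-1)^2\le\sum_{j<m}M_j^2Q_je^{Q_j/A}+\big(e^{Q_m/A}-1\big).
\]
Since $qe^{q/2}\le e^q-1$ for $q\ge0$ and $A\ge2T$, we have $\E[Q_je^{Q_j/A}]\le T\,\E[e^{Q_j/T}-1]\le T$. By convexity, $\E[e^{Q_m/A}-1]\le T/A$. Therefore $\E(e^D-1)^2\le5T/A\le5/256<1/49$, and
\begin{equation}
\label{eq:D}
\big\|e^{1/2+D}\big\|_{L^2}\le\tfrac87e^{1/2}<1.9 .
\end{equation}

\emph{Step 3: stopping early is unlikely.} Let $B=\{\rho<m\}$, and note that $\sigma_n^2W_{m-1}\le1/64$. On $B$ we have $S_\rho\ge1/2$, and the strong Markov property gives $|\E[S_{m-1}-S_\rho\mid\mathcal F_\rho]|\le1/8$. Thus
\[
\tfrac38\PP(B)\le\E[S_{m-1};B]\le\tfrac18\PP(B)^{1/2},
\]
so $\PP(B)\le1/9$.

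\emph{Step 4: restarting at $\rho$.} Let $Z'=\max_{k\ge\rho}(Z_k-Z_\rho)\ge0$. Then $Z'=0$ on $\{\rho\ge n\}$, and $\E[e^{Z'}\mid\mathcal F_\rho]\le\Lambda$. By \eqref{eq:path},
\[
e^{Z^*}\le e^{1/2+D}+e^{Z_\rho}\big(e^{Z'}-1\big).
\]
On $\{m\le\rho<n\}$ we have $m<n$ and hence $AW_\rho\ge4$. So \eqref{eq:path}, \eqref{eq:D} and Cauchy--Schwarz give
\[
\E[e^{Z_\rho};\rho<n]\le\E\big[e^{1/2+D}(\one_B+e^{-2}\one_{B^c})\big]\le1.9\,(1/9+e^{-4})^{1/2}<0.7 .
\]
Taking suprema, $\Lambda\le1.9+0.7(\Lambda-1)$. As $\Lambda$ is finite, $\Lambda\le4$.

\emph{Step 5: the tail bound.} We may assume $\E_\mu e^{Q_0/v}<\infty$, so that $\tau_0$ is finite. By \eqref{eq:young},
\[
Z^*\le Q_0/v+\max_{k\ge\tau_0}(Z_k-Z_{\tau_0}),\qquad\text{hence}\qquad\E_\mu e^{Z^*}\le4\,\E_\mu e^{Q_0/v}.
\]
Apply this to the sequence $\lambda f_i$ with $\lambda=t/(2AW_n)$. If $\max_kS_k\ge t$, then its $Z^*$ is at least $\lambda t-A\lambda^2W_n=t^2/(vW_n)$. Markov's inequality bounds the upper tail, and replacing $f_i$ by $-f_i$ bounds the lower one.
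\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By Lemma~\ref{lem:var}, $\max\{\sigma_n^2,T\}\le25J_\Psi(\Gamma_{\Psi,n}+T)$. Since $c_0=1024\cdot25$, Lemma~\ref{lem:jn} applies. \qed

\subsection{Proof of Proposition~\ref{prop:drift}}
\label{app:drift}

For $\alpha>0$ let $V_\alpha(x)=\E_xe^{\alpha Q_0}$. Conditioning on $X_1$ gives
\begin{equation}
\label{eq:Va}
P\big(e^{\alpha U^2}V_\alpha\big)(x)=\E_xe^{\alpha Q_1}.
\end{equation}
For $x\notin C$ we have $Q_0=Q_1$, so the right side equals $V_\alpha(x)$. Hence $V_\alpha$ satisfies \eqref{eq:drift} whenever $\sup_{x\in C}\E_xe^{\alpha Q_1}<\infty$. Assumption~\ref{asp:exc} provides this with $\alpha=1/T$.

Conversely, assume \eqref{eq:drift}. If $V(x)<\infty$, the process $V(X_k)\exp(\alpha\sum_{i=1}^kU(X_i)^2)$, stopped at $\tau_0$, is a $\PP_x$-supermartingale. Since $V\ge1$, monotone convergence gives $V_\alpha\le V$. By \eqref{eq:Va}, $\E_xe^{\alpha Q_1}\le b$ on $C$. For $x\in C$ and $j\ge1$, decompose according to the last visit $l<j$ to $C$, and use $Q_1\ge\tau_1$:
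\[
\E_xe^{\alpha Q_j/2}\le\sum_{l=0}^{j-1}\sup_{y\in C}\E_y\big[e^{\alpha Q_1/2};\tau_1\ge j-l\big]\le b\sum_{k\ge1}e^{-\alpha k/2}\le\frac{2b}\alpha .
\]
As $b\ge e^\alpha\ge\alpha$, we have $r:=\log_2(2b/\alpha)\ge1$. Jensen's inequality gives $\E_xe^{\alpha Q_j/(2r)}\le2$, which is Assumption~\ref{asp:exc} with $T=2r/\alpha$. For $v\ge T$ we have $1/v\le\alpha$, so $\E_\mu e^{Q_0/v}\le\mu(V_\alpha)\le\mu(V)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Let $\X$ be the space of sign sequences $x=(x_1,x_2,\dots)$, and let $X_{k+1}=(\varepsilon_{k+1},X_k)$ with independent fair signs $\varepsilon_k$. After $k$ steps the first $k$ coordinates are uniform, so the uniform product measure $\pi$ is the only invariant law. Given integers $L_l\ge0$, put
\[
f(x)=\sum_{l\ge1}2^{-l-1}\sgn(x_1+\dots+x_{L_l}),\qquad\sgn0=0 .
\]
Then $|f|\le1/2$ and $\pi(f)=0$. Terms with $L_l\le k$ contribute nothing to $P^kf$. Thus $|P^kf|\le2^{-l}$, where $l$ is the least index with $L_l>k$, and $P^kf=0$ if there is no such index. Each $l$ arises for at most $L_l$ values of $k$, so
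\begin{equation}
\label{eq:up}
\sup_x\sum_{k\ge1}\Psi(|P^kf(x)|)\le\sum_lL_l\Psi(2^{-l}).
\end{equation}

Realize the stationary chain as $X_j=(\varepsilon_j,\varepsilon_{j-1},\dots)$, and let $\Xi_k=\varepsilon_1+\dots+\varepsilon_k$. For $1\le j\le n$ and $L\ge1$, exchangeability gives
\[
\E\big[\Xi_n\sgn(\varepsilon_j+\dots+\varepsilon_{j-L+1})\big]=\frac{\min\{j,L\}}L\,\E|\Xi_L|\ge0 .
\]
By H\"older's inequality, $\E|\Xi_L|\ge(\E\Xi_L^2)^{3/2}/(\E\Xi_L^4)^{1/2}\ge\sqrt{L/3}$. If $L\le n/2$, then at least $n/2$ indices satisfy $L\le j\le n$. Hence
\begin{equation}
\label{eq:low}
\E_\pi S_n^2\ge\frac{(\E[\Xi_nS_n])^2}n\ge\frac n{48}\bigg(\sum_{l:\,L_l\le n/2}2^{-l}\sqrt{L_l}\bigg)^2 .
\end{equation}
We take $L_l=\lfloor4^lz_l^2\rfloor$ with $z_l\ge0$, so that $2^{-l}\sqrt{L_l}\ge z_l-2^{-l}$.

For the first statement, let $a_l=4^{-l}/\Psi(2^{-l})$. The integral of $t/\Psi(t)$ over $[2^{-l},2^{1-l}]$ is at most $3a_l/2$, so $\sum_la_l=\infty$. Put $z_l=a_l/(a_1+\dots+a_l)$. By the Abel--Dini theorem, $\sum_lz_l=\infty$ and $\sum_lz_l^2/a_l<\infty$. The second series bounds the right side of \eqref{eq:up}. The first makes the sum in \eqref{eq:low} diverge as $n\to\infty$.

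For the second statement, take $\Psi(t)=t^2$, $z_l=m^{-1/2}$ for $l\le m$, and $z_l=0$ for $l>m$. The right side of \eqref{eq:up} is at most $1$. Every $L_l$ is at most $n/4$, so the sum in \eqref{eq:low} is at least $\sqrt m-1\ge\sqrt m/2$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}
\label{app:char}

\emph{Part 1.} Integrating \eqref{eq:H} gives $\sigma_n^2\le cv$. Fix $x\in C$ and $g_1,\dots,g_n\in\F$, and let $a_k=P^k\bar g_k(x)$, which is finite by this bound. Since $\F$ is symmetric, $f_k=a_kg_k$ is a test sequence with $M_k=|a_k|$. For it, $\|a\|^2=\E_xS_n\le\sigma_n\|a\|$. Taking the supremum over each $g_k$ gives $\sum_{k\le n}\delta_k(x)^2\le\sigma_n^2$.

\emph{Part 2.} Sufficiency follows from Proposition~\ref{prop:drift} and Lemma~\ref{lem:jn}. For necessity, it remains to derive the drift condition from \eqref{eq:H}. We use Gaussian averaging, as \citet{dgw} do in their criterion for transport inequalities.

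Take $g$ and $\kappa$ from Definition~\ref{def:detect}, fix $x\in C$, and let $Y_i=\bar g(X_i)$. For nonzero $a\in\mathbb R^n$, inequality \eqref{eq:H} applies to $S=\sum_ia_iY_i$ and yields $\E_x\exp(S^2/(2v\|a\|^2))\le1+c$. Since $S\le S^2/(2v\|a\|^2)+v\|a\|^2/2$, we get $\E_xe^S\le(1+c)e^{v\|a\|^2/2}$. Averaging over independent centered Gaussians $a_i$ of variance $1/(2v)$ gives
\begin{equation}
\label{eq:square}
\E_x\exp\bigg(\frac1{4v}\sum_{i=1}^nY_i^2\bigg)\le(1+c)2^{n/2}.
\end{equation}

Let $\gamma=\min\{1,\kappa^2/v\}$. On $\{\tau_1>n\}$ we have $Y_i\ge\kappa U(X_i)\ge\kappa$ for $1\le i\le n$. So \eqref{eq:H} gives $\PP_x(\tau_1>n)\le ce^{-\gamma n}$, and in particular $\tau_1$ is finite. With $K=\sup_CU^2$, on $\{\tau_1=n+1\}$ we have $Q_1\le K+\kappa^{-2}\sum_{i\le n}Y_i^2$. Put $\alpha=\gamma\kappa^2/(8v)$. By Cauchy--Schwarz, Jensen's inequality and \eqref{eq:square},
\[
\E_xe^{\alpha Q_1}\le e^{\alpha K}\sum_{n\ge0}\big((1+c)2^{n/2}\big)^{\gamma/2}\big(ce^{-\gamma n}\big)^{1/2}\le(1+c)e^{\alpha K}\sum_{n\ge0}e^{-\gamma n/4}.
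\]
This is finite and independent of $x\in C$. As noted after \eqref{eq:Va}, $V_\alpha$ then satisfies \eqref{eq:drift}. \qed

\end{document}
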